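# Price incentives for load balancing with several applications and contracts: decomposition, algorithms and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel model of Akian, Bouhtou, Eytard and Gaubert, in which a mobile operator offers discounts to spread the requests of its customers over cells and times. They solved it in polynomial time for one application and one contract. For several of them, they obtained a blockwise optimum, assuming that the applications of a customer never compete for a time slot. We remove this assumption. We show that discounts achieve the value of centralized scheduling if the price sensitivities are compatible, or if the satisfaction does not depend on the application. With compatible sensitivities, the problem is solved exactly in almost linear time when the satisfaction functions of the different classes differ by constants. For general concave satisfaction functions, a polynomial time algorithm loses at most $(\eta+\delta)/4$ per request, where $\delta\le\eta$ measure the heterogeneity of these functions. The problem is NP-hard for every fixed pair of functions with a nonconstant difference, and the order $\eta$ of the loss is optimal. With incompatible sensitivities and a common satisfaction function, optimal discounts still reach the centralized value, but finding them is PPAD-hard.

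## 1 Introduction

The traffic of a mobile network is concentrated in a few cells and a few hours. An operator can relieve these peaks by making data cheaper elsewhere, but the customers then decide for themselves when to consume. The choice of the discounts is therefore a bilevel problem.

In [1], Akian, Bouhtou, Eytard and Gaubert solve such a problem by decomposition: they compute the best traffic first, and the prices which induce it afterwards. For one application and one contract, this takes time $O(Kn^3(K+n))$, with $K$ customers and $n$ time-cell pairs. Their general model has several applications and contracts. They decompose it only when each customer uses his different applications at disjoint sets of times. Even then, their algorithm is pseudo-polynomial, and it returns a traffic which is optimal for each class when the other classes are frozen. No bound on the distance to the optimum is given.

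The decomposition belongs to the theory of equilibria with indivisible goods, see Danilov, Koshevoy and Murota [6], Baldwin and Klemperer [2], and Tran and Yu [14]. In [9], Harks and Schwarz characterize the loads which prices can enforce by the absence of a duality gap. When applications compete for time slots, such a gap does occur for the loads of the classes (Example 1). Moreover, if the sensitivity to prices depends on both the customer and the application, the utility is no longer quasi-linear in a common unit of money.

Computing the best traffic is a welfare problem in a congestion game. Its complexity is classified by Meyers and Schulz [12] for common cost functions, and Iwamasa and Takazawa [10] give polynomial cases for matroid games with player-specific costs. For arbitrary player-specific functions, Chakrabarty et al. [4] prove inapproximability of the social cost, and Blumrosen and Dobzinski [3] obtain a constant factor for the welfare through combinatorial auctions. The guarantee proved here is of another kind. It is additive, it vanishes with the heterogeneity of the classes, and it holds when every request must be served under hard capacities.

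In this work, we treat the general model of [1] without the disjointness assumption. The main observation is that the operator does not need to induce every traffic. Once the total load of each time-cell pair is fixed, its objective is linear, and its maximum is reached on a face of a flow polytope, which prices can always support. This argument needs a compatibility condition on the sensitivities, which is weaker than the assumption of [1]. A fixed point argument shows that, even without this condition, every attainable total load can be induced. The resulting complexities are as follows.

| Satisfaction functions | Compatible sensitivities | Arbitrary sensitivities |
|---|---|---|
| Equal for all classes | Exact, almost linear time (Theorem 2) | Value in polynomial time (Theorem 2), discounts PPAD-hard (Theorem 5) |
| Equal up to constants | Exact, almost linear time (Theorem 2) | NP-hard (Theorem 6) |
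| General | Loss $(\eta+\delta)/4$ per request (Theorem 3), optimal up to a constant factor (Theorem 4) | NP-hard |

Section 2 recalls the model, and Section 3 proves the decomposition theorem. The exact algorithm is given in Section 4, and the algorithm for general satisfaction functions in Section 5. Section 6 contains the hardness results.

## 2 A bilevel model with several classes

There are $T$ times and $L$ cells. A *slot* is a pair $i=(t,l)$, and we number the slots by $[n]$, with $n=TL$. There are $A$ applications and $B$ contracts, and a *class* is a pair $c=(a,b)\in[A]\times[B]$.

Customer $k\in[K]$ has a contract $b(k)$ and is in a known cell at each time. He makes $R_k^a$ requests for application $a$, in a set $S_k^a$ of slots of his trajectory. We take $S_k^a=\emptyset$ if $R_k^a=0$. His possible schedules form the set

$$F_k=\Big\{u_k\in\{0,1\}^{A\times n} \;:\; u_k^a(i)=0 \text{ if } i\notin S_k^a,\quad \sum_i u_k^a(i)=R_k^a,\quad \sum_a u_k^a(i)\le 1\Big\},$$

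which we assume to be nonempty. He has preferences $\rho_k^a(i)\in\mathbb R$ and sensitivities $\alpha_k^a>0$. The operator announces a discount $y_i^c\ge 0$ for each class and slot.

**Problem 1 (Low-level, customer $k$).**
$$\max_{u_k\in F_k}\ \sum_{a,i}\big[\rho_k^a(i)+\alpha_k^a\,y_i^{a,b(k)}\big]\,u_k^a(i).$$

Adding the same constant to all the discounts of one class does not change the solutions of Problem 1. We therefore allow real discounts, and translate them at the end.

A *plan* is an element $u$ of $\prod_k F_k$. It is a *response* to $y$ if each $u_k$ solves Problem 1. Its loads are
$$N_i^{a,b}(u)=\sum_{k:\,b(k)=b}u_k^a(i),\qquad N_i(u)=\sum_c N_i^c(u).$$
It is *admissible* if $N_i(u)\le C_i$ for all $i$, where the integer $C_i\geq1$ is the capacity of slot $i$. A request of class $c$ in a slot $i$ of load $j$ yields a satisfaction $g_i^c(j)$, where $g_i^c$ is nonincreasing and concave on $\{1,\dots,C_i\}$. The value of an admissible plan is
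$$V(u)=\sum_{i,c}N_i^c(u)\,g_i^c(N_i(u)),$$
where empty slots contribute zero.

**Problem 2 (High-level, operator).** Maximize $V(u)$ over all discounts $y$ and all admissible responses $u$ to $y$.

This is the general problem of [1], where $g^{a,b}_{(t,l)}=\gamma_b s_l^{a,b}$ with a weight $\gamma_b>0$ and a function $s_l^{a,b}$ with values in $[0,1]$. As in [1], ties are broken in favor of the operator. In [1], capacities and satisfactions depend only on the cell. Our algorithms do not need this restriction, and our hard instances respect it.

The value of Problem 2 is at most that of the following problem.

**Problem 3 (Centralized).** Maximize $V(u)$ over all admissible plans $u$.

We write $R=\sum_{k,a}R_k^a$ for the number of requests, and $m=ABn+K+\sum_{k,a}|S_k^a|$ for the size of the instance. In algorithmic statements, the data are rational and the functions $g_i^c$ are given by tables.

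We shall use one of two hypotheses.

* **(H1) Compatible sensitivities.** There are numbers $\beta^{a,b}>0$ such that $\alpha_k^a/\beta^{a,b(k)}=\alpha_k^{a'}/\beta^{a',b(k)}$ whenever $S_k^a\cap S_k^{a'}\neq\emptyset$.
* **(H2) Application-independent satisfaction.** The function $g_i^{a,b}$ does not depend on $a$.

The assumption of [1] is that $S_k^a\cap S_k^{a'}=\emptyset$ for $a\ne a'$, and it makes (H1) trivially true. Hypothesis (H1) also holds, with arbitrary overlaps, if $\alpha_k^a$ does not depend on $a$. This is the choice made in the experiments of [1].

Finally, we measure how differently the classes suffer from congestion. Let
$$\eta=\max_{i,\,c,\,c'}\ \max_{1\le j\le j'\le C_i}\ \Big(\big[g_i^c(j)-g_i^c(j')\big]-\big[g_i^{c'}(j)-g_i^{c'}(j')\big]\Big),$$
and let $\delta$ be the same maximum restricted to $j'\le j+1$. Then $0\le\delta\le\eta$, and $\eta=0$ if and only if, in each slot, the functions $g_i^c$ differ by constants. In the setting of [1], we have $\eta\le\max_b\gamma_b$. If the $g_i^c$ are fixed Lipschitz functions of the occupation rate $j/C_i$, then $\delta=O(1/\min_i C_i)$.

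## 3 A decomposition approach for the general model

### 3.1 A flow representation of the plans

Let $\Delta_k$ be the polytope obtained by replacing $\{0,1\}$ by $[0,1]$ in the definition of $F_k$, and let $\Delta=\prod_k\Delta_k$. The loads extend linearly to $\Delta$.

We define a network $G$ with $O(m)$ arcs. It has a node $(k,a)$ of supply $R_k^a$ whenever $R_k^a>0$, a node $(k,i)$ for each $i\in\bigcup_a S_k^a$, a node for each slot $i$, and a sink. Its arcs are:

* $(k,a)\to(k,i)$ for $i\in S_k^a$, of capacity one;
* $(k,i)\to i$, of capacity one;
* an arc from each slot to the sink.

**Lemma 1.** *For all integer vectors $N^-\le N^+$, the polytope*
$$P(N^-,N^+)=\{u\in\Delta: N^-\le N(u)\le N^+\}$$
*has integer vertices. In particular, $\Delta_k$ is the convex hull of $F_k$.*

*Proof.* Let $u_k^a(i)$ be the flow on the arc $(k,a)\to(k,i)$. This identifies $P(N^-,N^+)$ with the set of flows of $G$ in which the arc leaving slot $i$ carries between $N_i^-$ and $N_i^+$ units. A flow polytope with integer data has integer vertices. The last assertion is the case of one customer. ∎

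In [1], every family of class loads $(N^c)_c$ coming from a plan is induced by some discounts. This fails when applications compete, as a classical fractional Latin square shows.

**Example 1.** Take $A=2$, $B=L=1$, $T=3$, and three customers with unit sensitivities. Each has one request per application and accepts all three times. A schedule is thus a pair $(t,t')$ with $t\neq t'$. Let
$$\rho_1^1=\rho_2^2=(1,2,0),\qquad \rho_1^2=\rho_2^1=(0,2,1),\qquad\rho_3=0.$$
The schedules $(1,2)$ and $(2,3)$ are worth $3$ to customer 1, and the schedules $(2,1)$ and $(3,2)$ are worth $3$ to customer 2. All their other schedules are worth at most $2$.

A plan with class loads $N^1=N^2=(1,1,1)$ uses either the pairs $(1,2),(2,3),(3,1)$ or the three reversed pairs. Its total preference is therefore at most $5$. Now let customers 1 and 2 average their two favorite schedules, and let customer 3 average $(3,1)$ and $(1,3)$. This point of $\Delta$ has the same class loads, hence collects the same total discount, and its total preference is $6$. So no response has these class loads. Yet they are optimal for Problem 3 when $C_i=3$ and $g_i^c(j)=1-j/3$.

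### 3.2 Inducing a given total load

We first assume (H1), and we define the normalized preferences and discounts
$$\tilde\rho_k^a(i)=\rho_k^a(i)\,\beta^{a,b(k)}/\alpha_k^a,\qquad z_i^c=\beta^c y_i^c.$$
Join two applications $a,a'$ of customer $k$ if $S_k^a\cap S_k^{a'}\ne\emptyset$. Problem 1 splits over the connected components of this graph, and $\alpha_k^a/\beta^{a,b(k)}$ is constant on each component. Hence Problem 1 has the same solutions as
$$\max_{u_k\in F_k}\ \sum_{a,i}\big[\tilde\rho_k^a(i)+z_i^{a,b(k)}\big]u_k^a(i).\tag{1}$$

**Proposition 1.** *Assume (H1). Let $N$ be the total load of a plan, and let $\theta_i^c$ be real numbers. There are discounts $y$ and a response $u^*$ to $y$ which maximizes $\theta(u)=\sum_{i,c}\theta_i^cN_i^c(u)$ among the plans of total load $N$. They are obtained from one minimum cost flow computation and one shortest path computation in networks with $O(m)$ arcs.*

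*Proof.* Since there are finitely many plans, we can choose $M>0$ such that every maximizer of $M\theta(u)+\langle\tilde\rho,u\rangle$ among the plans of total load $N$ also maximizes $\theta$ among them. If the $\theta_i^c$ and $\tilde\rho_k^a(i)$ are integers of absolute value at most $U$, then $M=2RU+1$ suffices.

Delete the sink of $G$ and give slot $i$ the demand $N_i$. Give the arc $(k,a)\to(k,i)$ the cost $-M\theta_i^{a,b(k)}-\tilde\rho_k^a(i)$, and the other arcs the cost zero. Let $u^*$ be an integer flow of minimum cost. It maximizes $\theta$ as required.

Its residual network has no negative cycle. Let $\pi$ be the shortest path distances from an auxiliary source joined to every node at zero cost. Every residual arc $v\to w$ satisfies $\operatorname{cost}(v,w)+\pi_v-\pi_w\ge0$.

For $u_k\in F_k$, the difference $u_k-u_k^*$ is a nonnegative flow on residual arcs, and it is conserved except at the slot nodes. Summing the reduced costs along this flow gives
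$$\sum_{a,i}\big[\tilde\rho_k^a(i)+M\theta_i^{a,b(k)}+\pi_i\big]\big(u_k^{*a}(i)-u_k^a(i)\big)\ge0.$$
So $u_k^*$ solves (1) for the discounts $y_i^c=(M\theta_i^c+\pi_i)/\beta^c$. ∎

We now turn to arbitrary sensitivities. We use discounts of the form $y_i^c=-p_i$, so that $p_i$ is a surcharge common to all applications. A customer may then move a request to a more expensive slot, in order to free a cheap slot for a more sensitive application. The next lemma shows that a large multiplicative gap between prices is nevertheless respected.

Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme sensitivities, let $\rho_{\max}=\max|\rho_k^a(i)|$, and fix
$$\Lambda>A(\alpha_{\max}+2\rho_{\max})/\alpha_{\min}.$$

**Lemma 2.** *Let $p\in[1,\infty)^n$, and let $S$ be a set of slots such that $p_i\ge\Lambda p_j$ for all $i\in S$ and $j\notin S$. Then every solution of Problem 1 minimizes over $F_k$ the number of requests placed in $S$.*

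*Proof.* Suppose that $u_k$ solves Problem 1 and that $v_k\in F_k$ has fewer requests in $S$. View both as sets of edges between applications and slots. Orient the edges of $u_k\setminus v_k$ from slots to applications, and those of $v_k\setminus u_k$ from applications to slots.

Each application has equal indegree and outdegree. The arcs therefore decompose into cycles and simple paths, where each path goes from a slot used only by $u_k$ to a slot used only by $v_k$. Since $v_k$ uses fewer slots of $S$, one of these paths starts in $S$ and ends outside $S$. Keep the part of this path which begins at its last slot in $S$.

For each application on this part, move one request of $u_k$ from the preceding slot to the following slot. The intermediate slots lose one request and gain one, and the final slot was free. So the result is in $F_k$.

At most $A$ requests move. All of them arrive outside $S$, and one of them leaves $S$. With $\bar p=\max_{j\notin S}p_j\ge1$, the utility increases by at least
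$$\alpha_{\min}\Lambda\bar p-A\alpha_{\max}\bar p-2A\rho_{\max}>0.$$
This contradicts the optimality of $u_k$. ∎

The proof of the next result follows the scheme of [6]: find an equilibrium of the convexified market, and then use integrality. Lemma 2 supplies the boundary condition.

**Proposition 2.** *Let the sensitivities be arbitrary, and let $N$ be the total load of a plan. There are discounts, common to all classes, which have a response of total load $N$.*

*Proof.* For $\zeta\in Z=[0,n]^n$, set $p_i=\Lambda^{\zeta_i}$. Let $D(\zeta)$ be the set of $u\in\Delta$ such that each $u_k$ maximizes the utility of customer $k$ over $\Delta_k$ at these prices. This is a nonempty face of $\Delta$, and the correspondence $D$ has a closed graph. By Kakutani's theorem, the correspondence
$$(\zeta,u)\mapsto\{\operatorname{proj}_Z(\zeta+N(u)-N)\}\times D(\zeta)$$
has a fixed point $(\zeta,u)$ in $Z\times\Delta$. Put $e=N(u)-N$. Then $\sum_ie_i=0$. Moreover, $e_i>0$ implies $\zeta_i=n$, and $e_i<0$ implies $\zeta_i=0$.

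Suppose that $e\ne0$. Then $\zeta$ has a coordinate equal to $0$ and a coordinate equal to $n$. So two consecutive coordinates, in increasing order, differ by more than $1$. Let $S$ be the set of slots above this gap. It contains every $i$ with $e_i>0$ and no $i$ with $e_i<0$, so $\sum_{i\in S}e_i>0$.

On the other hand, Lemma 1 shows that each $u_k$ is a convex combination of solutions of Problem 1. By Lemma 2, the load of $u$ on $S$ is at most that of any plan. This gives $\sum_{i\in S}e_i\le0$, a contradiction.

Hence $D(\zeta)\cap P(N,N)$ is a nonempty face of $P(N,N)$. By Lemma 1, it contains an integer point, which is the required response. ∎

### 3.3 Decomposition theorem

**Theorem 1 (Decomposition).** *Assume (H1) or (H2). For every admissible plan $u^0$, there are discounts $y\ge0$ and a response $u$ to $y$ such that*
$$N(u)=N(u^0)\quad\text{and}\quad V(u)\ge V(u^0).$$
*In particular, Problems 2 and 3 have the same value. Under (H1), the pair $(y,u)$ is computed from $u^0$ in polynomial time.*

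*Proof.* Under (H1), let $N=N(u^0)$ and $\theta_i^c=g_i^c(N_i)$, with $\theta_i^c=0$ if $N_i=0$. Then $V(u)=\theta(u)$ for every plan of total load $N$, and Proposition 1 applies.

Under (H2), apply Proposition 2 separately to the customers of each contract $b$, with the target load $\sum_aN^{a,b}(u^0)$. This gives discounts for each contract, and a response with the same load per contract as $u^0$. Under (H2), these loads determine $V$. ∎

**Remark 1.** Under (H1), the rule for ties is irrelevant for generic preferences. Indeed, if $\tilde\rho$ avoids a finite union of hyperplanes, the minimum cost flow $u^*$ of Proposition 1 is unique. It remains optimal for the preferences $\tilde\rho-\varepsilon u^*$ when $\varepsilon>0$ is small. Compute the discounts for these perturbed preferences. For the true preferences, $u_k^*$ then beats any other $u_k\in F_k$ in (1) by at least $\varepsilon\langle u_k^*,u_k^*-u_k\rangle>0$.

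## 4 An exact algorithm

We now suppose that $\eta=0$, so that $g_i^c=g_i+\theta_i^c$, where $g_i$ is one of the functions $g_i^c$ and the $\theta_i^c$ are constants. This includes the case $A=B=1$ solved in [1]. Even here, a blockwise optimum can be poor.

**Example 2.** Take two slots of capacity one, and two customers with different contracts and one request each, who accept both slots. Customer $k$ has satisfaction $1$ in slot $k$ and $0$ in the other slot. The plan which exchanges them has value $0$, and no single class can improve it. The optimum is $2$.

Problem 3 is handled by the classical reduction of a separable concave objective to a linear flow problem, see [10, 12] for related uses. Put $f_i(j)=jg_i(j)$ and $f_i(0)=0$, and let $K_i$ be the number of customers who can use slot $i$.

**Algorithm 1.**

1. In $G$, give the arc $(k,a)\to(k,i)$ the gain $\theta_i^{a,b(k)}$. Replace the arc from $i$ to the sink by $\min(C_i,K_i)$ arcs of capacity one, the $j$th having gain $f_i(j)-f_i(j-1)$.
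2. Compute an integer flow $u^0$ of maximum gain. If no feasible flow exists, report that the problem is infeasible.
3. Apply Theorem 1 to $u^0$.

We use two results of Chen et al. [5, Theorem 1.1 and Appendix D]. In a network with $m$ arcs, integer demands and capacities at most $U_1$, and integer costs of absolute value at most $U_2$, a minimum cost flow is computed with high probability in time $m^{1+o(1)}\log U_1\log U_2$. Single source shortest paths with possibly negative lengths are computed in time $m^{1+o(1)}\log U_2$.

**Theorem 2.** *Suppose that $\eta=0$.*

1. *Under (H1), Algorithm 1 solves Problem 2 in polynomial time. If the $\beta^c$ are given, and the $g_i^c(j)$ and $\tilde\rho_k^a(i)$ are integers of absolute value at most $U\geq2$, it can be run in time $m^{1+o(1)}\log U$, with high probability.*
2. *Under (H2), its first two steps compute the value of Problem 2 in polynomial time.*

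*Proof.* We have $f_i(1)-f_i(0)=g_i(1)$ and, for $j\ge2$,
$$f_i(j)-f_i(j-1)=g_i(j)+(j-1)\big(g_i(j)-g_i(j-1)\big).$$
These increments are nonincreasing, because $g_i$ is nonincreasing and concave. So an optimal flow may be assumed to fill the parallel arcs in order. Its gain is then $\sum_{i,c}\theta_i^cN_i^c+\sum_if_i(N_i)=V(u^0)$. Thus Step 2 solves Problem 3, and Theorem 1 gives the correctness in both cases.

Since $\sum_iK_i\le m$, all the networks have $O(m)$ arcs. Their capacities and demands are at most $m$, and in the integer case their costs are $O(mU^2)$. The running time follows from Proposition 1 and [5]. ∎

For $A=B=1$, we have $m=O(Kn)$. The bound $O(Kn^3(K+n))$ of [1] thus becomes $(Kn)^{1+o(1)}\log U$.

## 5 An algorithm for general satisfaction functions

When $\eta>0$, we relax Problem 3 by letting each slot choose a probability distribution $\lambda_i$ on its possible loads. The variable $x_{ij}^c$ represents the number of requests of class $c$ which are served in slot $i$ at load $j$. We may assume that $C_i\le K$.

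**Problem 4 (Linear relaxation).** Maximize $\sum_{i,c}\sum_{j=1}^{C_i}x_{ij}^c\,g_i^c(j)$ over $\bar u\in\Delta$, $x\ge0$ and $\lambda\ge0$, subject to
$$\sum_{j=0}^{C_i}\lambda_{ij}=1,\qquad\sum_cx_{ij}^c=j\lambda_{ij}\quad(1\le j\le C_i),\qquad\sum_{j=1}^{C_i}x_{ij}^c=N_i^c(\bar u).$$

An admissible plan $u$ gives a feasible point of value $V(u)$, with $\lambda_i$ concentrated at $N_i(u)$. So the value $W$ of Problem 4 is an upper bound on the value of Problem 2.

**Algorithm 2.**

1. Solve Problem 4 and put $\mu_i=N_i(\bar u)$.
2. Write $\bar u$ as a convex combination of polynomially many vertices of $P(\lfloor\mu\rfloor,\lceil\mu\rceil)$.
3. Apply Theorem 1 to the vertex $u^0$ of largest value among them.

Since $\mu_i=\sum_jj\lambda_{ij}\le C_i$, these vertices are admissible plans, by Lemma 1. Step 2 takes polynomial time, by the algorithmic version of Carathéodory's theorem [8].

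The analysis is done slot by slot, from the viewpoint of a random request. In the next two lemmas, we fix a slot and omit its index. We extend each $g^c$ to $[1,C]$ by linear interpolation, and $(\mathbf c,\mathbf j)$ denotes a random pair made of a class and a load in $\{1,\dots,C\}$.

**Lemma 3.** *If $1\le\tau\le\mathbb E\,\mathbf j$, then $\mathbb E\,g^{\mathbf c}(\mathbf j)\le\mathbb E\,g^{\mathbf c}(\tau)+\eta/4$.*

*Proof.* Put $H^c=g^c-g^c(\tau)$. Let $\hat H$ be the least concave function on $[1,C]$ which is at least $\max_cH^c(j)$ at every integer $j$. It attains its maximum at $1$, so it is nonincreasing. By Jensen's inequality,
$$\mathbb E\,H^{\mathbf c}(\mathbf j)\le\hat H(\mathbb E\,\mathbf j)\le\hat H(\tau).$$
There are classes $c,c'$, integers $j\le j'$ and $t\in[0,1]$ such that $\tau=(1-t)j+tj'$ and $\hat H(\tau)=(1-t)H^c(j)+tH^{c'}(j')$. We can rewrite this as
$$\begin{aligned}\hat H(\tau)={}&(1-t)\big[(1-t)H^c(j)+tH^c(j')\big]+t\big[(1-t)H^{c'}(j)+tH^{c'}(j')\big]\\&+t(1-t)\big[H^c(j)-H^c(j')-H^{c'}(j)+H^{c'}(j')\big].\end{aligned}$$
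The first two brackets are nonpositive, since $H^c$ and $H^{c'}$ are concave and vanish at $\tau$. The last bracket is at most $\eta$, and $t(1-t)\le1/4$. ∎

**Lemma 4.** *If $\mathbf j$ is constant or takes two consecutive values, and if $\tau=\mathbb E\,\mathbf j$, then $\mathbb E\,g^{\mathbf c}(\mathbf j)\ge\mathbb E\,g^{\mathbf c}(\tau)-\delta/4$.*

*Proof.* The constant case is clear. Otherwise, let $\mathbf j\in\{h,h+1\}$ and $\tau=h+t$, so that $\mathbf j=h+1$ with probability $t$. Put $d^c=g^c(h)-g^c(h+1)$. Then $g^c(h)-g^c(\tau)=td^c$ and $g^c(h+1)-g^c(\tau)=-(1-t)d^c$. Hence
$$\mathbb E\big[g^{\mathbf c}(\mathbf j)-g^{\mathbf c}(\tau)\big]\ge t(1-t)\big(\min_cd^c-\max_cd^c\big)\ge-\delta/4.\qquad∎$$

**Theorem 3.** *Assume (H1), and suppose that an admissible plan exists. Algorithm 2 returns in polynomial time discounts $y\ge0$ and an admissible response $u$ such that*
$$V(u)\ \ge\ W-\frac{\eta+\delta}{4}\,R,$$
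*where $W$ is at least the optimal value of Problem 2.*

*Proof.* Let $\mathbf u$ be the random plan defined by the convex combination of Step 2, so that $\mathbb E\,\mathbf u=\bar u$. Fix a slot $i$ with $\mu_i>0$, and define two probability distributions on pairs $(c,j)$ by
$$\nu(c,j)=\frac{x_{ij}^c}{\mu_i},\qquad\nu'(c,j)=\frac{\mathbb E\big[N_i^c(\mathbf u)\,\mathbf 1_{N_i(\mathbf u)=j}\big]}{\mu_i}.$$
Slot $i$ contributes $\mu_i\,\mathbb E_\nu\,g_i^{\mathbf c}(\mathbf j)$ to $W$, and $\mu_i\,\mathbb E_{\nu'}\,g_i^{\mathbf c}(\mathbf j)$ to $\mathbb E\,V(\mathbf u)$. Under both distributions, class $c$ has probability $N_i^c(\bar u)/\mu_i$.

Put $\tau=\mathbb E_{\nu'}\,\mathbf j=\mathbb E[N_i(\mathbf u)^2]/\mu_i$. Among the distributions on the integers with mean $\mu_i$, the one supported by $\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ has the smallest second moment. Therefore
$$1\le\tau\le\sum_jj^2\lambda_{ij}/\mu_i=\mathbb E_\nu\,\mathbf j.$$
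Apply Lemma 3 to $\nu$ and Lemma 4 to $\nu'$. The term $\mathbb E\,g_i^{\mathbf c}(\tau)$ is the same in both, so slot $i$ loses at most $\mu_i(\eta+\delta)/4$.

Since $\sum_i\mu_i=R$, we get $V(u^0)\ge\mathbb E\,V(\mathbf u)\ge W-(\eta+\delta)R/4$. Theorem 1 concludes the proof. ∎

For instance, suppose that the satisfactions lie in $[0,1]$ and are fixed Lipschitz functions of the occupation rate. The average satisfaction obtained is then within $1/4+O(1/\min_iC_i)$ of the optimum, whatever the number of classes.

## 6 Hardness results

We call a customer *rigid* if he has one request and accepts only one slot.

### 6.1 Satisfaction functions which do not differ by a constant

We use the following theorem of Petrank [13]. There are constants $d_0$ and $\varepsilon_0>0$ for which the following problem is NP-hard. The input consists of disjoint sets $X,Y,Z$ of size $n_0$ and a set $\mathcal T\subset X\times Y\times Z$, each element lying in at least one and at most $d_0$ triples. One must distinguish the case where $\mathcal T$ contains $n_0$ disjoint triples from the case where it contains at most $(1-\varepsilon_0)n_0$ disjoint triples.

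Our encoding of triples adapts that of Lenstra, Shmoys and Tardos [11].

**Theorem 4.** *Fix a capacity $C$ and two nonincreasing concave rational functions $g,g'$ on $\{1,\dots,C\}$ such that $g-g'$ is not constant. Consider the instances with one cell of capacity $C$, two classes with satisfactions $g$ and $g'$, unit sensitivities, and one application per customer.*

1. *For some $\varepsilon>0$, it is NP-hard to compute the value of Problem 2 within $\varepsilon R$.*
2. *If $C$ is even, $g(j)=1-j/C$ and $g'=1$, then $\varepsilon$ can be taken to be an absolute constant.*

In the second case, $\eta=1-1/C$ and $\delta=1/C$. So the loss in Theorem 3 is optimal up to an absolute factor, even when $\delta$ is arbitrarily small compared with $\eta$.

*Proof.* Hypothesis (H1) holds, so it suffices to consider Problem 3. The construction depends on two integers $h\ge0$ and $J\ge1$ with $h+2J\le C$, chosen below. There is one slot per triple, and the customers are as follows.

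* Each slot has $h$ rigid customers of the second class.
* Each element of $X\cup Y$ has $J$ customers of the second class. They have one request, and accept the triples containing this element.
* Each $z\in Z$ has $J$ customers of the first class. They accept the triples containing $z$, and have one request fewer than the number of these triples.

Thus $R\le(hd_0+J(d_0+1))n_0$. Apart from its rigid customers, a slot receives $v\le J$ requests of the first class and $w\le2J$ requests of the second class. Its value is
$$\Phi(v,w)=v\,g(h+v+w)+(h+w)\,g'(h+v+w).$$
Call the slot *selected* if $v<J/2$ and $w>3J/2$. We shall find an affine function $\ell$ and a number $\sigma>0$ such that, on the pairs allowed by the capacity,
$$\begin{gathered}\ell\ge\Phi,\qquad\ell=\Phi\text{ at }(J,0)\text{ and at }(0,2J),\\ \ell(v,w)-\Phi(v,w)\ge\sigma w\ \text{ if the slot is not selected.}\end{gathered}\tag{2}$$

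Assume (2). The sums of $v$ and of $w$ over all slots do not depend on the plan, so neither does the sum $W_0$ of the values of $\ell$. If $\mathcal T$ contains $n_0$ disjoint triples, we give them $(0,2J)$ and give the other triples $(J,0)$. This plan has value $W_0$.

In any plan, the selected triples are disjoint. Indeed, a selected triple $(x,y,z)$ receives more than half of the customers of $x$, and more than half of those of $y$. It is also skipped by more than half of the customers of $z$, and each of these skips exactly one triple.

So in the negative case, at most $(1-\varepsilon_0)n_0$ slots are selected. Since the sum of $w$ is $2Jn_0$, the other slots carry at least $2J\varepsilon_0n_0$ of it. Every admissible plan then has value at most $W_0-2\sigma J\varepsilon_0n_0$. Instances with no admissible plan are negative, and are recognized by a flow computation. The gap is therefore at least
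$$\frac{2\sigma J\varepsilon_0}{hd_0+J(d_0+1)}\,R.\tag{3}$$

For the first assertion, take $J=1$. After exchanging the classes if necessary, there is an $h$ with $0\le h\le C-2$ and
$$d:=\big[g(h+1)-g(h+2)\big]-\big[g'(h+1)-g'(h+2)\big]>0.$$
A direct computation gives $\Phi(0,2)+\Phi(1,0)-\Phi(0,1)-\Phi(1,1)=d$. Define
$$s=\Phi(0,2)-\Phi(0,1)-d/2=\Phi(1,1)-\Phi(1,0)+d/2,$$
$$\ell(0,w)=\Phi(0,2)+s(w-2),\qquad\ell(1,w)=\Phi(1,0)+sw.$$
Then $\ell-\Phi$ vanishes at $(0,2)$ and $(1,0)$, and equals $d/2$ at $(0,1)$ and $(1,1)$. The function $\Phi$ is concave in $w$, since $g$ and $g'$ are concave and nonincreasing. So $\ell-\Phi\ge d$ at $(0,0)$, and also at $(1,2)$ if this pair is allowed. Thus (2) holds with $\sigma=d/2$.

For the second assertion, take $h=0$, $J=C/2$ and $\ell(v,w)=w+(2J-w)/4$. We have
$$\Phi(v,w)=w+\frac{v(2J-w-v)}{2J}\le w+\frac{(2J-w)^2}{8J},$$
so that $\ell-\Phi\ge w(2J-w)/(8J)$. Moreover, $\ell=\Phi$ at $(J,0)$ and $(0,2J)$. By the capacity constraint, a slot with $w>3J/2$ is selected. So (2) holds with $\sigma=1/16$, and the gap (3) is $\varepsilon_0R/(8(d_0+1))$. ∎

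### 6.2 Incompatible sensitivities

In this subsection, $A=2$ and $B=1$. We write $p_i=y_i^1$ and $q_i=y_i^2$ for the discounts of the two applications.

We reduce from Pure-Circuit, which is PPAD-complete by Deligkas et al. [7, Theorem 2.1]. An instance is a set of nodes, each of which is the output of exactly one gate, and the three nodes of a gate are distinct. One must assign a value in $\{0,1,\bot\}$ to each node so that the following conditions hold.

* A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.

Fix rationals $0<r<r'$, and an integer $h$ such that $\Gamma:=(r'/r)^h\ge6$. Let $o$ be a reference slot, and normalize $p_o=0$. For two other distinct slots $i,j$ and a number $\omega$, we define a *relay from $i$ to $j$ with threshold $\omega$*.

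The relay has $2h-1$ private slots $w_1,\dots,w_{2h-1}$, and we put $w_0=o$ and $w_{2h}=j$. Slot $w_e$ is associated with application 1 if $e$ is even, and with application 2 if $e$ is odd. The relay has $2h$ customers, each with one request per application. For each application, customer $e$ accepts the slot $i$, and the one slot among $w_{e-1},w_e$ which is associated with this application. His sensitivities are $(1,r)$ if $e$ is odd, and $(1,r')$ if $e$ is even. All preferences are zero, except $-1$ for customer $1$ at $o$, and $-(\Gamma+\omega)$ for customer $2h$ at $j$.

Customer $e$ has three schedules: *left* uses $w_{e-1}$ and $i$, *right* uses $w_e$ and $i$, and the third uses $w_{e-1}$ and $w_e$.

**Lemma 5.** *Consider a response in which $p_i\ge0$ and each private slot receives exactly one request of the relay. Then one of the following holds:*

* *all the customers of the relay play left, and $p_j+(\Gamma-1)p_i\le\omega$;*
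* *all the customers of the relay play right, and $p_j+(\Gamma-1)p_i\ge\omega$.*

*Proof.* Put $D_0=p_i+1>0$ and $D_{2h}=p_i-p_j+\Gamma+\omega$. For $0<e<2h$, put $D_e=p_i-p_{w_e}$ if $e$ is even, and $D_e=q_i-q_{w_e}$ if $e$ is odd. Up to a common constant, the three schedules of customer $e$ have utilities $-\xi_e$, $-\xi_e'$ and $-\xi_e-\xi'_e$, where
$$(\xi_e,\xi_e')=(D_{e-1},\,rD_e)\ \text{ for odd }e,\qquad(\xi_e,\xi_e')=(r'D_{e-1},\,D_e)\ \text{ for even }e.$$

Suppose that customer $e$ uses $w_{e-1}$ and that $D_{e-1}>0$. His third schedule is strictly worse than playing right, so he plays left and $\xi'_e\ge\xi_e>0$. Hence $D_e>0$ and, if $e<2h$, customer $e+1$ must use $w_e$. By induction, if customer 1 uses $o$, all the customers play left and $D_{2h}\ge\Gamma D_0$. This is the first inequality.

If customer 1 does not use $o$, he plays right. Then customer 2 does not use $w_1$, so he plays right, and so on. Thus $\xi'_e\le\xi_e$ for all $e$, which gives $D_{2h}\le\Gamma D_0$. This is the second inequality. ∎

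**Theorem 5.** *Fix rationals $0<r<r'$. Consider the instances with one cell, one contract, two applications, satisfactions equal to $1$, and sensitivities $(1,r)$ or $(1,r')$, for which an admissible plan is given. Discounts with an admissible response always exist, but finding them is PPAD-hard.*

*Proof.* Existence follows from Theorem 1, since (H2) holds.

For the hardness, take an instance of Pure-Circuit. By adding rigid customers, we can prescribe the remaining capacity of each slot, and we ignore these customers below. Each node of the circuit is a slot, and we install the following relays.

* For a NOR gate, there are two relays of threshold $2$ from each input to the output.
* For a PURIFY gate with input $i$ and outputs $j,j'$, we create an auxiliary node $i'$. There are two relays of threshold $2$ from $i$ to $i'$, two of threshold $2$ from $i'$ to $j$, and two of threshold $4$ from $i'$ to $j'$.

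Private slots have capacity one. For a node $j$, let $E_j$ be the number of relay customers who accept $j$, and let $O_j$ be the number of relays starting from $j$. Note that $2hO_j\le E_j$.

We add $E_j+2$ *lower* customers and $E_j+2$ *upper* customers. Each has one request of application 1, and accepts $j$ and $o$. Their preferences are zero, except that upper customers have preference $1$ for $o$. The capacity of $j$ is $E_j+3+2hO_j$.

Consider the following plan. The lower customers go to their node, and the upper customers go to $o$. One relay ending at each node plays right, and all the other relays play left. This plan fills all the nodes and private slots exactly. We define the capacity of $o$ to be its load in this plan. The plan is then admissible, and the total capacity equals the number of requests. So every admissible plan fills every slot.

Now take discounts with an admissible response. If $p_j<0$, no lower or upper customer uses $j$, and its load is at most $E_j$. If $p_j>1$, they all use $j$, and its load is at least $2E_j+4$. Both cases are impossible, so $p_j\in[0,1]$ for every node, and Lemma 5 applies to every relay.

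Each relay starting from $j$ thus puts exactly $2h$ requests on $j$. Let $X_j$ be the number of relays ending at $j$ which play right. The lower and upper customers put $E_j+3-X_j$ requests on $j$. If $X_j=0$, some upper customer uses $j$, so $p_j=1$. If $X_j\ge2$, some lower customer uses $o$, so $p_j=0$.

Assign to node $j$ the value $p_j$ if $p_j\in\{0,1\}$, and $\bot$ otherwise. Since $\Gamma-1\ge5$ and $\omega\in\{2,4\}$, Lemma 5 shows that a relay starting from $i$ plays left if $p_i=0$, and right if $p_i=1$. Hence the NOR gates are satisfied.

In a PURIFY gate with $p_i\in\{0,1\}$, we get $p_{i'}=1-p_i$, and then $p_j=p_{j'}=p_i$. For an arbitrary input, there are two cases. If $(\Gamma-1)p_{i'}>2$, the relays ending at $j$ play right, so $p_j=0$. Otherwise, $p_{j'}+(\Gamma-1)p_{i'}\le3<4$, so the relays ending at $j'$ play left and $p_{j'}=1$. We have thus solved the instance of Pure-Circuit. ∎

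Multiplying the utility of a customer by a positive number does not change his choices. So Theorem 5 applies to any two non-proportional rational sensitivity vectors.

Our last result shows that the decomposition itself fails when neither (H1) nor (H2) holds.

**Theorem 6.** *Consider the instances with one contract, two applications, sensitivities $(1,1)$ or $(1,2)$, and satisfactions which do not depend on the load, so that $\eta=0$. It is NP-hard to decide whether Problems 2 and 3 have the same value.*

*Proof.* We reduce from 3-SAT, with three literals per clause. Each slot used below has its own time and its own cell. The satisfactions $(g^1,g^2)$ are:

* $(8,7)$ in a slot $+$, and $(0,0)$ in a slot $-$;
* $(4,6)$ in the *middle* slots, which are a slot $o$ and one slot per clause;
* $(5,7)$ in one slot per variable.

Clause slots have capacity $4$, and the other slots have capacity $K$. Unless stated otherwise, preferences are zero and sensitivities are $(1,1)$. We write a schedule as (slot of application 1, slot of application 2). It is *ideal* if it maximizes the total satisfaction of the requests of the customer. We normalize $p_-=q_-=0$.

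We create one customer of the first type below, and one customer of each of the other three types for every middle slot $j$. Each has one request per application listed, and a unique ideal schedule. The last column is a necessary condition for this schedule to solve Problem 1.

| Application 1 | Application 2 | Sensitivities | Ideal schedule | Condition |
|---|---|---|---|---|
| $\{+,-\}$ | $\{+,-\}$ | $(1,2)$ | $(+,-)$ | $2q_+\le p_+$ |
| $\{+,j\}$ | $\{+,-\}$ | $(1,1)$ | $(j,+)$ | $p_+\le p_j+q_+$ |
| $\{j,-\}$ | $\{j,-\}$ | $(1,1)$ | $(-,j)$ | $p_j\le q_j$ |
| none | $\{+,j\}$ | $(1,1)$ | $+$ | $q_j\le q_+$ |

Together, these conditions give $2q_+\le p_+\le p_j+q_+\le q_j+q_+\le2q_+$. They therefore force $p_j=q_j=q_+$ for every middle slot $j$. The ideal schedules of these customers put two requests on each middle slot.

For each occurrence of a variable $x$ in a clause $j$, we add a *literal customer*, with one request per application and preference $1$ for slot $j$. If the occurrence is positive, he accepts $\{x,j\}$ for application 1 and $\{x,o\}$ for application 2. If it is negative, these two sets are exchanged. His two schedules using $x$ have satisfaction $11$ and are ideal, whereas the third has satisfaction $10$.

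There is an admissible plan in which all schedules are ideal: the literal customers use $x$ and $o$. So the two problems have the same value if and only if some admissible response consists of ideal schedules.

Suppose that such a response exists. By the capacity constraint, each clause $j$ has a literal customer who uses $x$ and $o$ rather than $x$ and $j$. All the middle slots have the same discounts. So this choice implies $p_x-q_x\ge1$ for a positive occurrence, and $q_x-p_x\ge1$ for a negative one. Setting $x$ to true exactly when $p_x>q_x$ satisfies the formula.

Conversely, take a satisfying assignment. Set $(p_x,q_x)=(2,1)$ if $x$ is true and $(1,2)$ otherwise, and set all other discounts to zero. The customers in the table are indifferent, and may take their ideal schedules. The customer of a true literal has utility $2$ for both ideal schedules and $1$ for the third, so he may avoid his clause. The customer of a false literal strictly prefers the ideal schedule which uses his clause. Each clause slot then receives at most four requests, and we obtain an admissible response consisting of ideal schedules. ∎

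## 7 Conclusion

The decomposition method of [1] extends to applications which compete for time slots, provided that one prescribes only the total load. With compatible sensitivities, and unless P = NP, a fixed family of satisfaction functions allows an exact polynomial algorithm precisely when these functions differ by constants. In the worst case over the functions, the smallest loss per request achievable in polynomial time has order $\eta$. Without compatibility, discounts still reach the centralized optimum when the satisfaction does not depend on the application, but they are PPAD-hard to compute.

We have not determined the best constant in front of $\eta$, since the constant of Theorem 4 is small compared with $1/4$. We have also not tested the algorithms on operator data, and the cost of the discounts to the operator remains outside the model.
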